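\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\FG}{\ensuremath{\mathrm{WNBA}_{\mathsf{FG}}}}
\DeclareMathOperator{\stc}{sc}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{How Small Can Automata for Neural Networks Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
S\"alzer, Alsmann, Bruse and Lange capture a neural network by a B\"uchi
automaton of exponential size that reads numbers in binary. We study how much
another number representation can save. Every input and output may have its own
encoding, tailored to the network, provided that long prefixes determine values
up to small errors. We show that an exact automaton has at least $\sqrt H$
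states, where $H$ is the arithmetic height of any cross-ratio of the Jacobian at
a point covered by the encodings. For non-degenerate ReLU layers with two inputs
and two nodes, unusual digit sets attain this bound up to a constant factor. For
most networks with $L$ layers of $n$ nodes and $b$-bit weights, where
$n\gg\log(2L)$ and $b\gg\log(nL)$, the smallest automaton that is exact around a
given input has $2^{(1/2\pm o(1))nLb}$ states for ReLU and $2^{(1\pm o(1))nLb}$
states for leaky ReLU.
\end{abstract}

\section{Introduction}

Questions about the robustness of a deep neural network (DNN), or about the
reasons for one of its decisions, concern the relation between its inputs and
outputs. S\"alzer, Alsmann, Bruse and Lange \cite{SABL} showed that for a ReLU
network $N$ this relation, written in binary, is recognised by a weak B\"uchi
automaton $\A_N$ with $2^{\bigO(\|N\|)}$ states. Here $\|N\|$ is the total bit
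length of the parameters. Several analysis tasks thereby become emptiness tests.
They argue that the blowup cannot be avoided unless $\mathrm{P}=\mathrm{NP}$, and
they ask for special cases with more efficient translations.

That argument leaves two hopes. The first is that only contrived networks need
large automata. The second is that binary is simply the wrong representation.
For instance, multiplication by a huge constant costs nothing if input and
output are measured in different units. One could also change the base, use
redundant digits, or design a number system for the network at hand.

We give a lower bound that addresses both hopes. It applies to individual
networks, and it allows any encodings of the separate inputs and outputs, over
any finite alphabet, in which long prefixes determine values up to small errors.
Suppose that two outputs depend locally on two inputs through a matrix
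$(a_{ij})$ without zero entries. The \emph{cross-ratio}
$\chi=a_{11}a_{22}/(a_{12}a_{21})$ is unaffected by changes of units. Let
$H(\chi)$ be the larger of the absolute values of its numerator and denominator.
We prove the following.
\begin{itemize}
\item Every B\"uchi automaton that captures the network exactly around such a
point has at least $\sqrt{H(\chi)}$ states. If real weights are admitted and
$\chi$ is transcendental, there is no such automaton (Thm.~\ref{thm:lower}).
\item The square root is the truth. Every invertible $2\times2$ ReLU layer
without zero weights is captured with $\bigO(\sqrt{H(\chi)})$ states under
suitable encodings of any bounded range (Thm.~\ref{thm:upper}).
\item Draw a network with $L$ layers of $n$ nodes and $b$-bit fixed-point
parameters at random, where $n\gg\log(2L)$ and $b\gg\log(nL)$. With high
probability, the optimal size around a given input is $2^{(\mu\pm o(1))nLb}$,
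with $\mu=1/2$ for ReLU and $\mu=1$ for leaky ReLU (Thm.~\ref{thm:random}).
\end{itemize}
For such networks the bound of \cite{SABL} reads $2^{\bigO(n^2Lb)}$. Its exponent
can thus be improved by a factor of order $n$. No encoding improves it by more,
even for a typical network on an arbitrarily small set of inputs around a point.

Sect.~\ref{sec:prelim} defines encodings and cross-ratios. Sect.~\ref{sec:lower}
proves the lower bound, and Sect.~\ref{sec:use} matches it for small layers and
for random networks. Sect.~\ref{sec:outlook} discusses what remains open. The
auxiliary statements are proved in App.~\ref{sec:proofs}.

\paragraph*{Related work.}
The closest work is \cite{SABL}, which contains no unconditional lower bound.
Automata that check linear equations by storing carries go back to
\cite{BC,BRW}, and Alsmann et al.\ \cite{ALS} use bounded carries to verify
quantised networks. Our Prop.~\ref{prop:binary} is a routine application of this
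idea. Klaedtke \cite{Kla} constructs optimal deterministic automata for linear
equations and inequations, and Moradi et al.\ \cite{MRS} count states for further
arithmetic relations. These results fix a standard positional representation.
The choice of digits that minimises carries in a single addition is studied in
\cite{Alon,DSS,MR}. We know of no earlier lower bound on the number of states
that lets the encodings depend freely on the relation.

Our proofs borrow several ideas. Counting the elements whose codes share a
suffix is the method by which Abu Zaid et al.\ \cite{AGK} show that the real field
is not $\omega$-automatic. Tsankov \cite{Tsa} uses small sumsets to show that
$(\Q,+)$ is not automatic. That sums of dilates $A+\chi\cdot A$ must be large is
known from \cite{KL,Bukh,BS}. This motivates Sect.~\ref{sec:lower}, although we do
not use those theorems. Ruzsa's covering argument and Bohr sets are standard
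\cite{TV}. For random networks we adapt a symmetrisation of Hanin and Nica
\cite{HN} and the geometric sieve, cf.\ \cite{Poo}.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary. For sets $A,B\subseteq\R$ and $c\in\R$, we write $A\pm B$
for the set of sums or differences, and $cA$ for $\{ca\mid a\in A\}$.

\subsubsection*{Neural networks.}
A \emph{node} computes $\sigma(c_0+\sum_i c_ix_i)$, and the argument of $\sigma$
is its \emph{pre-activation}. The weights $c_i$ and the bias $c_0$ are rational
unless stated otherwise. All nodes use $\sigma(z)=\max(z,\gamma z)$ for one
rational $\gamma\in[0,1]$. This is ReLU for $\gamma=0$, the identity for
$\gamma=1$, and leaky ReLU in between. A \emph{layer} is a tuple of nodes with
common inputs, and a \emph{DNN} $N\colon\R^m\to\R^n$ is a composition of layers.
Its graph lies in $\R^k$ with $k=m+n$. We call the $k$ coordinates \emph{tracks}.

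\subsubsection*{B\"uchi automata.}
A nondeterministic B\"uchi automaton (NBA) over $\Sigma^k$ reads $k$ infinite
words synchronously and accepts if some run visits accepting states infinitely
often. Its \emph{size} is its number of states. It is a \FG{} if no transition
leads from an accepting to a non-accepting state. Our lower bounds hold for all
NBA, and our upper bounds use \FG{}, as in \cite{SABL}.

\subsubsection*{Encodings of reals.}
Let $\Sigma$ be any finite alphabet. A \emph{format} is a set of words of the
form $\Gamma_0\Gamma_1\Gamma_2\cdots$ with $\Gamma_t\subseteq\Sigma$, for example
$\Sigma^\omega$. An \emph{encoding} consists of a format, a subset $D$ of it whose
elements are the \emph{code words}, and a map $\nu\colon D\to\R$ with the
following property.
\begin{quote}
For every $\eta>0$ there is a $t$ such that $|\nu(w)-\nu(w')|\le\eta$ whenever
$w,w'\in D$ have the same first $t$ letters.
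\end{quote}
The map need not be injective, monotone or computable.

An NBA \emph{captures} $N$ under encodings $\nu_1,\dots,\nu_k$ if, among the
tuples $(w_1,\dots,w_k)$ in the respective formats, it accepts exactly those that
consist of code words and whose values form a point on the graph of $N$. The
encodings \emph{cover} $x\in\R^m$ if the range of each $\nu_i$ contains an open
interval around the $i$-th coordinate of $(x,N(x))$. The \emph{state complexity}
$\stc(N,x)$ is the least size of an NBA that captures $N$ under some encodings
covering $x$. It is $\infty$ if there is none.

Binary notation in the format $\{+,-\}\{0,1\}^e\{.\}\{0,1\}^\omega$ is an
encoding, and it covers a given $x$ for large $e$. Hence $\stc(N,x)$ is a lower
bound on the size of every NBA equivalent to $\A_N$. Like \cite{SABL}, we require
that \emph{all} code words of a point on the graph are accepted. If one accepted
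output word per input were enough, that word could be a mere copy of the input
words.

\subsubsection*{Cross-ratios.}
Let $N$ be affine near $x$ with Jacobian $W$, and let
$V=\{(z,Wz)\mid z\in\R^m\}$. For a set $Z$ of tracks, let $V_Z$ consist of the
points of $V$ that vanish on $Z$. Take four further tracks, renumbered as
$1,2,3,4$. Suppose that $y\mapsto(y_1,y_2)$ is a bijection from $V_Z$ to $\R^2$
and that
\[
 y_3=a_{11}y_1+a_{12}y_2,\qquad y_4=a_{21}y_1+a_{22}y_2\qquad\text{on }V_Z,
\]
with all $a_{ij}\ne0$. Then $\chi=a_{11}a_{22}/(a_{12}a_{21})$ is a
\emph{cross-ratio} of $N$ at $x$. The \emph{height} of a reduced fraction is
$H(p/q)=\max(|p|,|q|)$.

Every $2\times2$ submatrix of $W$ without zero entries gives a cross-ratio, with
$Z$ the set of remaining inputs. Larger minors arise when $Z$ contains outputs.
For $2\le r<\min(m,n)$ put
\[
 I_0=\{1,\dots,r-1\},\qquad I_1=I_0\cup\{r\},\qquad I_2=I_0\cup\{r+1\}.
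\]
Let $\Delta_{ij}$ be the minor of $W$ with rows $I_i$ and columns $I_j$. If
$\Delta_{00},\Delta_{11},\Delta_{12},\Delta_{21},\Delta_{22}$ are non-zero, then
\begin{equation}\label{eq:minors}
 \chi=\frac{\Delta_{11}\Delta_{22}}{\Delta_{12}\Delta_{21}}
\end{equation}
is a cross-ratio. Indeed, let $Z$ consist of the outputs in $I_0$ and the inputs
beyond $r+1$. Then outputs $r,r+1$ depend on inputs $r,r+1$ through a Schur
complement, whose entries are $\Delta_{ij}/\Delta_{00}$.

\section{A Lower Bound for All Encodings}
\label{sec:lower}

Fix a cross-ratio $\chi$ of $N$ at $x$, and an NBA with $K$ states that captures
$N$ under encodings covering $x$. The weights may be real in this section. By
subtracting constants from the encodings we move $(x,N(x))$ to the origin.

Choose $\varepsilon_0>0$ such that every range contains
$[-\varepsilon_0,\varepsilon_0]$ and the graph agrees with $V$ on
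$[-2\varepsilon_0,2\varepsilon_0]^k$. Choose $t_0$ such that, on every track, code
words with a common prefix of length $t_0$ differ in value by at most
$\varepsilon_0$. We use the automaton only through the following exchange
property.
\begin{quote}
$(*)$ Let $uv$ and $u'v'$ be $k$-track code words with $|u|=|u'|=t\ge t_0$.
Suppose that they have accepting runs that are in the same state after $t$
letters, and that $uv$ denotes a point of $[-\varepsilon_0,\varepsilon_0]^k$. Then
$uv'$ consists of code words and denotes a point of $V$.
\end{quote}
Indeed, $uv'$ is in the right format and is accepted. So it denotes a point on the
graph, and this point lies in $[-2\varepsilon_0,2\varepsilon_0]^k$.

For a given $t$, a \emph{slice} of track $i$ is a set of the form
\[
 \{\nu_i(uv)\mid u\in\Sigma^t,\ uv\text{ is a code word}\},
\]
where $v\in\Sigma^\omega$ is fixed. A slice has at most $|\Sigma|^t$ elements. For
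a finite set $A$, let $\cov_i(A)$ be the least number of slices of track $i$ that
cover $A$. We write $\cov$ for $\cov_1$.

By $(*)$, an operation that the automaton checks in one run multiplies covering
numbers by at most $K$. Holding track~3 at zero moves a value from track~1 to
track~2, and holding track~4 at zero moves it back. This round trip takes two
runs and multiplies the value by $\chi$.

\begin{lemma}\label{lem:ops}
There is an $\varepsilon>0$ such that for all $t\ge t_0$ and all finite
$A,B\subseteq[-2\varepsilon,2\varepsilon]$,
\[
 \cov(\chi A)\le K^2\cov(A)\qquad\text{and}\qquad
 \cov(A\pm B)\le K^6\cov(A)\cov(B).
\]
\end{lemma}

The second inequality forces the encoding of track~1 to resemble a positional
system in one respect: a bounded number of slices contain arbitrarily long
arithmetic progressions.

\begin{lemma}\label{lem:ap}
For every integer $R\ge1$ and every $\eta>0$ there are $t\ge t_0$ and
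$0<\delta<\eta$ such that $\cov(\{0,\delta,\dots,R\delta\})\le K^{18}$.
\end{lemma}

We use such a progression as a digit set and a high power of $\chi$ as a radix.
Additions are then so rare that their cost disappears from the final bound.

\begin{theorem}\label{thm:lower}
Let $N$ be a DNN, possibly with real parameters, that is affine near $x$, and let
$\chi$ be a cross-ratio of $N$ at $x$. If $\chi$ is rational, then
$\stc(N,x)\ge\sqrt{H(\chi)}$. If $\chi$ is transcendental, then
$\stc(N,x)=\infty$.
\end{theorem}

\begin{proof}
Exchanging tracks 3 and 4 inverts $\chi$, and the case $|\chi|=1$ is trivial. So
assume $0<|\chi|<1$. Fix $j\ge1$ and put $\tau=\chi^j$. If $\chi$ is rational, let
$R=H(\chi)^j$, which is the denominator of $\tau$. If $\chi$ is transcendental, let
$R$ be any positive integer. In both cases, $\tau$ is not a root of any non-zero
integer polynomial whose coefficients are smaller than $R$ in absolute value. In
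the rational case this holds because $R$ would divide the leading coefficient.

Take $\varepsilon$ from Lemma~\ref{lem:ops}. Take $t$ and $\delta$ from
Lemma~\ref{lem:ap}, with $R\delta\le(1-|\tau|)\varepsilon$. Define
\[
 X_0=\{0\},\qquad X_{s+1}=\{0,\delta,\dots,(R-1)\delta\}+\tau X_s .
\]
All these sets lie in $[-\varepsilon,\varepsilon]$. The elements of $X_s$ are the
sums $\delta\sum_{i<s}d_i\tau^i$ with integers $0\le d_i<R$. These are pairwise
distinct, so $|X_s|=R^s$. The two lemmas give
\[
 \cov(X_{s+1})\le K^6\cdot K^{18}\cdot K^{2j}\cov(X_s).
\]
Hence $R^s\le|\Sigma|^tK^{(24+2j)s}$ for all $s$. As $t$ does not depend on $s$, we
obtain $R\le K^{24+2j}$.

In the transcendental case this is absurd, since $R$ was arbitrary. In the
rational case it says $H(\chi)\le K^{2+24/j}$, and we let $j\to\infty$. \qed
\end{proof}

For example, the layer $(\sigma(x_1+x_2),\sigma(x_1+2^sx_2))$ has bit length
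$\bigO(s)$ and needs $2^{s/2}$ states around $(1,1)$. So the bound
$2^{\bigO(\|N\|)}$ of \cite{SABL} is optimal up to the constant in the exponent,
unconditionally and whichever encodings are used.

\section{Use Cases: Determining the Optimal Size}
\label{sec:use}

We apply Thm.~\ref{thm:lower} first to the smallest networks that have a
cross-ratio and then to large random ones. In both cases we construct automata
that match it.

\subsection{Layers with Two Nodes}

With ordinary digits, the carry automaton for the equations $y_3=y_1+y_2$ and
$y_4=qy_1-py_2$ has on the order of $p+q$ states. To reach the square root of this
number, we thin out the digit sets so that most carries never occur.

Let $p,q\ge1$ be coprime, and put
\[
 (\beta_1,\beta_2,\beta_3)=(p,q,p+q),\quad \beta_4=\beta_1\beta_2\beta_3,\quad
 (u_1,u_2,u_3)=(q,-p,q).
\]
Then $\beta_1,\beta_2,\beta_3$ are pairwise coprime, and $u_i$ is coprime to
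$\beta_i$. Let $\langle z\rangle$ denote the distance from $z$ to the nearest
integer. Given $\theta_i\in\beta_i^{-1}\Z$ for $i=1,2,3$, define the Bohr sets
\begin{align*}
 B_i(\varrho)&=\{z\in\Z\mid\langle\theta_iu_iz\rangle\le\varrho/\sqrt{\beta_i}\}
   \qquad(i=1,2,3),\\
 B_4(\varrho)&=\{z\in\Z\mid\langle\theta_iz\rangle\le\varrho/\sqrt{\beta_i}
   \text{ for }i=1,2,3\}.
\end{align*}
All of them contain $0$ and have period $\beta_4$. They can be made evenly spread.

\begin{lemma}\label{lem:bohr}
Let $c=16000$. One can choose $\theta_1,\theta_2,\theta_3$ such that, for
$1\le i\le4$,
\begin{enumerate}
\item every real number is within $c\sqrt{\beta_i}$ of an element of $B_i(c)$, and
\item for each $\varrho>0$, at most $(40\varrho+1)^4$ elements of $B_i(\varrho)$
have absolute value at most $\varrho\sqrt{\beta_i}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $N$ be one layer with two inputs, two nodes and $\gamma\in\{0,1\}$. Suppose
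that its weight matrix is invertible, has no zero entry and has cross-ratio
$\chi$. For every $T>0$ there are encodings whose ranges contain $[-T,T]$ and
under which a \FG{} of size $\bigO(\sqrt{H(\chi)})$ captures $N$. The implied
constant is absolute. Hence $\stc(N,x)=\Theta(\sqrt{H(\chi)})$ whenever both
pre-activations at $x$ are positive.
\end{theorem}

\begin{proof}
\emph{Normal form.} Translating the input encodings removes the biases. Inputs
and pre-activations then form a plane in $\R^4$. Each encoding can absorb a
non-zero factor, so we may take this plane to be $y_3=y_1+y_2$,
$y_4=y_1+\chi y_2$, where $\chi\notin\{0,1\}$. Exchanging tracks 3 and 4 replaces
$\chi$ by $1/\chi$, and exchanging tracks 1 and 3 replaces it by $1-\chi$. One of
$\chi$, $1-\chi$ and $1-1/\chi$ is negative. Write it as $-p/q$ in lowest terms. In
each case $p+q\le2H(\chi)$. After permuting and rescaling tracks, the plane is the
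kernel of
\[
 \lambda(y)=(y_3-y_1-y_2,\ y_4-qy_1+py_2).
\]

\emph{Encodings.} Take the Bohr sets of Lemma~\ref{lem:bohr}, and put
$\beta=\beta_4\ge2$ and $G_i=\lceil c\sqrt{\beta_i}\rceil$. The digits of track $i$
are the elements of $B_i(c)\cap[-\beta G_i,\beta G_i]$, and
\[
 \nu_i(d_1d_2\cdots)=\textstyle\sum_{t\ge1}d_t\beta^{-t}.
\]
Let $E_i=\beta G_i/(\beta-1)$, so that $G_i\le E_i\le2G_i$. The numbers
$\pm\beta G_i$ are digits, and consecutive digits differ by at most $2G_i$.
Therefore the translates of $[-E_i,E_i]$ by the digits cover
$[-\beta E_i,\beta E_i]$, and the range of $\nu_i$ is $[-E_i,E_i]$.

\emph{Carries.} Let a word with letters $d_1,d_2,\ldots\in\Z^4$ denote $y$, and let
$P(t)=\sum_{s\le t}d_s\beta^{t-s}$. Then $|\beta^ty_i-P_i(t)|\le2G_i$. Moreover
$P_i(t)\in B_i(c)$, because $P(t)\equiv d_t$ modulo $\beta$. The carry
$e=\lambda(P(t))$ starts at $0$ and is updated by $e\mapsto\beta e+\lambda(d)$. If
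$\lambda(y)\neq0$, it is unbounded. If $\lambda(y)=0$, it always satisfies
\begin{align*}
 |e_1|&\le2(G_1+G_2+G_3)=\bigO(\sqrt{p+q}),\\
 |e_2|&\le2(qG_1+pG_2+G_4)=\bigO(\sqrt{\beta}).
\end{align*}
Take as states the vectors $e=\lambda(P)$ with $P\in\prod_iB_i(c)$ that satisfy
these bounds, and make all of them accepting. This automaton recognises the
plane.

To count its states, observe that
\begin{align*}
 e_2&\equiv P_4-u_1P_1\pmod{\beta_1},\\
 e_2&\equiv P_4-u_2P_2\pmod{\beta_2},\\
 e_2-qe_1&\equiv P_4-u_3P_3\pmod{\beta_3},
\end{align*}
and that $\langle\theta_i(P_4-u_iP_i)\rangle\le2c/\sqrt{\beta_i}$. So if two states
have the same first component, their second components differ by an element of
$B_4(4c)$ of absolute value $\bigO(\sqrt\beta)$. By Lemma~\ref{lem:bohr} there are
$\bigO(1)$ such elements. The automaton thus has $\bigO(\sqrt{p+q})$ states. This
handles $\gamma=1$.

\emph{Activation.} The sequence $P_i(t)$ leaves $[-2G_i,2G_i]$ if and only if
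$y_i\ne0$, and it leaves on the side given by the sign of $y_i$. By
Lemma~\ref{lem:bohr} it takes $\bigO(1)$ values inside this interval. Hence
$y_i\ge0$, $y_i\le0$ and $y_i=0$ can each be checked with $\bigO(1)$ states, all
accepting.

For $\gamma=0$, the automaton guesses which nodes are active. For an active node
it reads the pre-activation from the output track and checks its sign. For an
inactive node it guesses the pre-activation digit by digit, checks its sign, and
checks that the output is $0$. To ensure that the guessed value has a code word,
we let the two input formats begin with sufficiently many zeros. The size grows by
a constant factor.

Finally, the graph is a cone once the biases are removed. Multiplying all four
encodings by a large positive factor therefore gives the required ranges without
changing the automaton. \qed
\end{proof}

\subsection{Random Fixed-Point Networks}

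For $0\le f\le b$, let $\mathcal N(n,L,b,f)$ be the set of DNN with $n$ inputs and
$L$ layers of $n$ nodes whose weights and biases have the form $w/2^f$ with
$w\in\Z$ and $|w|\le2^b$. The slope $\gamma$ is fixed. Since the parameters share a
denominator, one carry per node suffices, in place of one multiplier per weight.

\begin{proposition}\label{prop:binary}
Let $N\in\mathcal N(n,L,b,f)$ have at most $v$ nodes with a non-zero parameter.
Then its graph, in the binary notation of \cite{SABL}, is recognised by a \FG{} of
size at most $(c_\gamma n)^{nL}\,2^{bv}$, where $c_\gamma$ depends only on $\gamma$.
\end{proposition}

For the lower bound we first separate the activation pattern from the weights.
Call a random integer matrix or vector \emph{uniform} if its entries are
independent and uniformly distributed on $\{-2^b,\dots,2^b\}$.

\begin{lemma}\label{lem:signs}
Fix $x\in\R^n$. A uniformly random $N\in\mathcal N(n,L,b,f)$ can be generated
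together with mutually independent matrices $M_1,D_1,\dots,M_L,D_L$ such that
\begin{enumerate}
\item each $M_l$ is uniform, and each $D_l$ is diagonal with independent entries
that are $1$ or $\gamma$ with equal probability, and
\item except with probability $nL2^{-b}$, no pre-activation at $x$ vanishes, $D_l$
lists the slopes of $\sigma$ in layer $l$, and the Jacobian at $x$ is
$2^{-fL}D_LM_L\cdots D_1M_1$ up to the signs of its rows.
\end{enumerate}
\end{lemma}

An $r\times r$ minor of this product, scaled to be an integer, should have about
$rLb$ bits. The next lemma shows that almost none of them cancel in
\eqref{eq:minors}.

\begin{lemma}\label{lem:height}
For all $\zeta>0$ and $g\ge1$ there is a $C$ with the following property. Let
$2\le r<n$ and $b\ge C\log(nL)$. Let $D_1,\dots,D_L$ be fixed diagonal $n\times n$
matrices with entries in $\{0,\dots,g\}$ whose first $r+1$ diagonal entries are
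non-zero. Let $M_1,\dots,M_L$ be independent and uniform. Then, with probability at
least $1-\zeta$, the five minors
$\Delta_{00},\Delta_{11},\Delta_{12},\Delta_{21},\Delta_{22}$ of
$D_LM_L\cdots D_1M_1$ are non-zero and the quotient \eqref{eq:minors} has height at
least $2^{2(1-\zeta)rLb}$.
\end{lemma}

\begin{theorem}\label{thm:random}
Let $\mu=1/2$ if $\gamma=0$ and $\mu=1$ otherwise. For every $0<\varepsilon<1$ there
is a $C=C(\varepsilon,\gamma)$ such that the following holds whenever
$n\ge C\log(2L)$, $b\ge C\log(nL)$, $0\le f\le b$ and $x\in\R^n$. At least a fraction
$1-\varepsilon$ of the networks $N\in\mathcal N(n,L,b,f)$ satisfy
\[
 2^{(\mu-\varepsilon)nLb}\ \le\ \stc(N,x)\ \le\ 2^{(\mu+\varepsilon)nLb}.
\]
\end{theorem}

\begin{proof}
Put $\zeta=\varepsilon/4$ and generate $N$ as in Lemma~\ref{lem:signs}. By
Hoeffding's inequality, every $D_l$ has between $(\mu-\zeta)n$ and $(\mu+\zeta)n$
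non-zero entries, except with probability $2L\exp(-2\zeta^2n)$. For large $C$, this
probability and $nL2^{-b}$ are both below $\zeta$.

For the lower bound, condition on such matrices $D_l$ and let
$r=\lceil(\mu-\zeta)n\rceil-1$. Renumber the nodes of each layer so that those with
non-zero slope come first. This preserves the distribution of the $M_l$.
Multiplying the $D_l$ by the denominator of $\gamma$ makes them integral. Neither
scalar factors nor signs of rows affect \eqref{eq:minors}. So
Lemma~\ref{lem:height} and Thm.~\ref{thm:lower} give, outside a further event of
probability $\zeta$,
\[
 \stc(N,x)\ge2^{(1-\zeta)rLb}\ge2^{(\mu-\varepsilon)nLb}.
\]

For the upper bound, note that $c_\gamma n\le2^{\zeta b}$ when $C$ is large. If
$\gamma>0$, we apply Prop.~\ref{prop:binary} with $v=nL$. If $\gamma=0$, obtain $N'$
from $N$ by setting all biases and all weights of nodes inactive at $x$ to zero,
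and by replacing ReLU with the identity. Then $N'$ is linear and
$N(x+z)=N(x)+N'(z)$ for small $z$. Apply Prop.~\ref{prop:binary} to $N'$, with
$v\le(1/2+\zeta)nL$. On track $i$, let a binary word in the format
$\{+,-\}\{.\}\{0,1\}^\omega$ with value $z$ denote the $i$-th coordinate of
$(x,N(x))$ plus $\eta z$. For small $\eta>0$, the automaton for $N'$ captures $N$
under these encodings. \qed
\end{proof}

For $\gamma>0$, the automaton in this proof reads plain binary and is correct on
all of $\R^n$. For most such networks, then, neither tailored encodings nor a
restriction to a tiny neighbourhood improves the leading term of the exponent.

\section{Discussion and Outlook}
\label{sec:outlook}

An exact automaton for a DNN has to pay for the arithmetic of the weights. This
cost is present inside a single linear region, where no case distinction over
activations takes place. Thm.~\ref{thm:lower} also gives a practical test: one
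Jacobian and a few determinants certify a lower bound for a given network before
any automaton is built.

The results have limits. They count states, so they do not exclude compact
symbolic descriptions of large automata, or emptiness tests that explore only a
few states. They assume that the tracks are encoded separately and read
synchronously. Networks with one input or one output have no cross-ratios, and
rescaling the tracks indeed turns all non-zero entries of one of their Jacobians
into $1$. Lower bounds for them would have to compare several linear regions.

Two quantitative questions remain. For a ReLU network on all of $\R^n$, written in
binary, our bounds place the typical exponent between $(1/2-o(1))nLb$ and
$(1+o(1))nLb$, and we do not know the right constant. Also, the alphabets in
Thm.~\ref{thm:upper} grow polynomially with $H(\chi)$. We do not know whether the
same number of states is attainable over an alphabet of bounded size.

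\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{A Lower Bound for All Encodings}

\subsubsection*{Lemma \ref{lem:ops}.}
Let $i,j,l\in\{1,2,3,4\}$ be distinct tracks such that $(y_i,y_j)$ are coordinates
on $V_Z$, and write $y_l=\varphi(y_i,y_j)$. Let $A,B$ be finite sets, so close to
$0$ that all $y\in V_Z$ with $(y_i,y_j)\in A\times B$ lie in
$[-\varepsilon_0,\varepsilon_0]^k$. We claim that
\begin{equation}\label{eq:step}
 \cov_l(\varphi(A\times B))\le K\cov_i(A)\cov_j(B).
\end{equation}
It suffices to treat the case that $A$ and $B$ lie in single slices, with suffixes
$v_i$ and $v_j$. For each of the points $y$, choose code words that have suffix
$v_i$ on track $i$, suffix $v_j$ on track $j$, and one fixed code word of $0$ on each
track of $Z$. Choose an accepting run as well.

Suppose that the runs for $y$ and $y'$ are in the same state after $t$ letters. By
$(*)$, the prefix for $y$ followed by the suffix for $y'$ denotes a point of $V$.
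The words on the tracks in $Z\cup\{i,j\}$ have not changed, so this point is $y$.
Hence $y_l$ lies in the slice given by the suffix for $y'$ on track $l$. One slice
per state therefore suffices, which proves \eqref{eq:step}.

Note that $\cov_i(\{0\})=1$ on every track. With $y_3=0$, \eqref{eq:step} gives
\[
 \cov_2\bigl(-\tfrac{a_{11}}{a_{12}}A\bigr)\le K\cov_1(A).
\]
With $y_4=0$ we have $y_1=-\frac{a_{22}}{a_{21}}y_2$, and a second application gives
$\cov_1(\chi A)\le K^2\cov_1(A)$.

Next, put $A$ on track~1 and $-\frac{a_{11}}{a_{12}}B$ on track~2. This yields
$a_{11}(A-B)$ on track~3, and returning to track~1 with $y_2=0$ yields $A-B$. So
$\cov(A-B)\le K^3\cov(A)\cov(B)$. The bound for sums follows from
$A+B=A-(\{0\}-B)$. Only finitely many linear maps were used. Hence a single
$\varepsilon$, independent of $t$, keeps all points in
$[-\varepsilon_0,\varepsilon_0]^k$. \qed

\subsubsection*{Lemma \ref{lem:ap}.}
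Take $\varepsilon$ from Lemma~\ref{lem:ops}, and put
\[
 C=K^6,\qquad \eta'=\min(\varepsilon/R,\eta/3),\qquad S=(4C^{R+1})^R+1 .
\]

We first choose $t$. Take $KS$ points of $V_Z\cap[-\varepsilon_0,\varepsilon_0]^k$
whose first coordinates are distinct and lie in $(-\eta',\eta')$. Surround these
coordinates by disjoint open subintervals of $(-\eta',\eta')$. Fix code words and
accepting runs for the points. Let $t\ge t_0$ be so large that changing a code word
on track~1 after position $t$ cannot move its value out of its subinterval. Some
$S$ of the runs are in the same state after $t$ letters. By $(*)$ we can give their
words a common suffix. This yields a set $E\subseteq(-\eta',\eta')$ with $|E|=S$ and
$\cov(E)=1$.

For this $t$, let $A$ be a largest intersection of a slice of track~1 with
$[-\varepsilon,\varepsilon]$. Every slice has at most $4C|A|$ points in
$[-2\varepsilon,2\varepsilon]$. Indeed, at least a quarter of these points lie in an
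interval of length $\varepsilon$. Subtracting one of them from the others gives a
subset of $[-\varepsilon,\varepsilon]$ that is covered by $C$ slices, and so has at
most $C|A|$ elements.

Consequently, $|A+B|\le4C^2\cov(B)|A|$ for every finite
$B\subseteq[-\varepsilon,\varepsilon]$. Let $B'\subseteq B$ be maximal such that the
translates $A+z$ with $z\in B'$ are disjoint. Then $|B'|\le4C^2\cov(B)$, and
maximality gives $B\subseteq B'+(A-A)$.

For $1\le i\le R$, the dilate $iE$ lies in the $i$-fold sum
$E+\dots+E\subseteq[-\varepsilon,\varepsilon]$, so $\cov(iE)\le C^{i-1}$. Hence $iE$
is covered by $4C^{R+1}$ translates of $A-A$. By the choice of $S$, there are
$e>e'$ in $E$ such that, for every $i\le R$, the points $ie$ and $ie'$ lie in a common
translate. Put $\delta=e-e'<\eta$. Then
\[
 \{0,\delta,\dots,R\delta\}\subseteq(A-A)-(A-A),
\]
and by Lemma~\ref{lem:ops} the right-hand side is covered by $C^3=K^{18}$
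slices. \qed

\subsection{Use Cases: Determining the Optimal Size}

\subsubsection*{Lemma \ref{lem:bohr}.}
Let $\Lambda_i\subseteq\R^2$ for $i\le3$, and $\Lambda_4\subseteq\R^4$, be the
lattices of all vectors
\[
 \Bigl(\tfrac{z}{\sqrt{\beta_i}},\ \sqrt{\beta_i}\,(\theta_iu_iz+z_1)\Bigr),
 \quad\text{respectively}\quad
 \Bigl(\tfrac{z}{\sqrt{\beta_4}},\
   \bigl(\sqrt{\beta_j}\,(\theta_jz+z_j)\bigr)_{j\le3}\Bigr),
\]
with integers $z,z_j$. Each has covolume $1$. Put $\kappa=1/20$. We show that, for
some choice of the $\theta_i$, none of them has a non-zero vector of maximum norm at
most $\kappa$. Such a vector of $\Lambda_i$ has $z\ne0$, so it gives an element of
$B_i(\kappa)$ in $[1,\kappa\sqrt{\beta_i}]$.

Choose the $\theta_i$ independently and uniformly from $\beta_i^{-1}\Z$ modulo $1$.
For fixed $z$, both $\theta_iz$ and $\theta_iu_iz$ are uniform on the multiples of
$\gcd(z,\beta_i)/\beta_i$ modulo $1$. Each is thus within $\kappa/\sqrt{\beta_i}$ of
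an integer with probability at most
\[
 2\kappa/\sqrt{\beta_i}+\gcd(z,\beta_i)/\beta_i .
\]
Let $d(h)\le2\sqrt h$ be the number of divisors of $h$. We have
$\sum_{1\le z\le X}\gcd(z,h)\le Xd(h)$, and both $\gcd(z,\cdot)$ and $d$ are
multiplicative. Expanding the product of the three probabilities and summing over
$z$ bounds the expected number of elements of $B_4(\kappa)$ in
$[1,\kappa\sqrt{\beta_4}]$ by
\[
 \kappa\sqrt{\beta_4}\,\prod_{i\le3}
 \Bigl(\frac{2\kappa}{\sqrt{\beta_i}}+\frac{d(\beta_i)}{\beta_i}\Bigr)
 \le\kappa(2\kappa+2)^3 .
\]
For each $i\le3$ the corresponding bound is $\kappa(2\kappa+2)$. The four bounds sum
to less than $0.8$, so a suitable choice exists.

Distinct lattice points are now more than $\kappa$ apart. A cube of radius $\varrho$
thus contains at most $(2\varrho/\kappa+1)^4$ of them, which proves the second
claim. By Minkowski's second theorem (see \cite{TV}), the successive minima of a
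lattice of covolume $1$ in the maximum norm have product at most $1$. So each
$\Lambda_i$ contains a basis of the ambient real space with norms at most
$\kappa^{-3}$. Rounding coordinates in this basis shows that every point is within
$2\kappa^{-3}=c$ of $\Lambda_i$. Applied to the points
$(\xi/\sqrt{\beta_i},0,\dots,0)$ with $\xi\in\R$, this proves the first claim. \qed

\subsubsection*{Proposition \ref{prop:binary}.}
Use one track for each input, one for the constant $1$, and two for each node,
holding its pre-activation $z$ and its value $y$. These are at most $4nL$ tracks.
The automaton stores their sign symbols. With $\bigO(1)$ states it checks that the
dots are aligned and that the constant track has the form $+0^*1.0^\omega$.

For fixed signs, the remaining conditions are homogeneous integer linear equations
in the absolute values of the tracks. Each node contributes
$2^fz=w_0\cdot1+\sum_iw_ix_i$, or simply $z=0$ if all its parameters vanish. It also
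contributes $y=z$ or $y=\gamma z$, according to the sign symbol of $z$.

An equation $\sum_ia_i\xi_i=0$ is checked as in \cite{BRW}. A carry starts at $0$ and
is updated by $e\mapsto2e+\sum_ia_id_i$ on each column $d$ of bits. The equation
holds if and only if $|e|\le\sum_i|a_i|$ at all times. This takes $\bigO(n2^b)$
states for the first equation of a node with a non-zero parameter, and a number
depending only on $\gamma$ for every other equation. Form the product, let the
states after the dot be accepting, and project onto the input and output tracks.

Hidden values may need longer integer parts than the visible ones. We therefore
let the sign letter also lead to every state that can be reached from its targets
by columns that are zero on all visible tracks. This adds no states. \qed

\subsubsection*{Lemma \ref{lem:signs}.}
Choose independent uniform matrices $M_l$, uniform vectors $m_l$, and random sign
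vectors $s_l\in\{\pm1\}^n$. Let $D_l$ have entry $1$ where $s_l$ is positive and
$\gamma$ elsewhere. We define diagonal sign matrices $E_l$ and the layers
inductively, starting from $E_0=I$ and $h_0=x$.

Let $h_{l-1}$ be the output of the previous layer at $x$. The $j$-th diagonal entry
of $E_l$ is $s_{l,j}$ times the sign of the $j$-th entry of
$M_lE_{l-1}h_{l-1}+m_l$, where $0$ counts as positive. Layer $l$ has weight matrix
$2^{-f}E_lM_lE_{l-1}$ and bias vector $2^{-f}E_lm_l$.

Given $M_l$, $m_l$ and all choices for earlier layers, $E_l$ is uniformly
distributed. So $(M_l,m_l)$ is independent of $E_l$ and the earlier choices. Its
distribution is invariant under sign changes. Hence layer $l$ is uniformly
distributed and independent of the earlier layers.

A given pre-activation vanishes for at most one value of its bias, and so with
probability below $2^{-b}$. If none vanishes, then those of layer $l$ have the signs
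$s_l$. Since $E_lD_lE_l=D_l$, the Jacobian is then
$2^{-fL}E_LD_LM_L\cdots D_1M_1$. \qed

\subsubsection*{Lemma \ref{lem:height}.}
Put $Y=(nLb)^4$ and call a prime \emph{large} if it exceeds $Y$. As $C$ grows,
$b\to\infty$ and $(\log Y)/b\to0$, uniformly in the other parameters. In particular
we may assume $g\le Y\le2^{b/4}$. A uniform integer lies in a given residue class
modulo a large prime with probability at most $2/Y$. All minors of partial products
of the matrices have $\bigO(nLb)$ bits, and so do the coefficients of the linear
maps below.

\medskip\noindent
\emph{Step 1: a sieve.} Let $\varphi$ be an integer matrix with at most $2n$ columns
and entries of $\bigO(nLb)$ bits. Suppose it has rank at least $2$ modulo every large
prime. We claim that, for uniform $w$, the vector $\varphi w$ vanishes modulo some
large prime with probability $\bigO(n^2Lb/Y)$.

For each non-zero column $i$, choose rows $a,a'$ in which some $2\times2$ minor
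involving this column is non-zero. Then
\[
 \psi_i(w)=\varphi_{ai}\,(\varphi w)_{a'}-\varphi_{a'i}\,(\varphi w)_a
\]
is a non-zero linear form that does not involve $w_i$. It vanishes with probability
at most $2^{-b}$. If $\varphi w\equiv0$ modulo a large prime $\ell$, then some column
$i$ is non-zero modulo $\ell$, and $\ell$ divides $\psi_i(w)$. Fix $i$ and all
coordinates except $w_i$, with $\psi_i(w)\ne0$. This leaves $\bigO(nLb)$ candidates
for $\ell$, and each confines $w_i$ to at most one residue class. Summing over the
candidates and over $i$ proves the claim.

\medskip\noindent
\emph{Step 2: no common large prime.} Let $U$ be an $r\times n$ integer matrix of
rank $r$ modulo every large prime, with minors of $\bigO(nLb)$ bits. Let $M$ be
uniform, and let $v_1,v_2,\dots$ be the columns of $UM$. Suppose that $0\le j\le r-2$
and that $v_1,\dots,v_j$ are linearly independent modulo every large prime. Then the
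map
\[
 w\mapsto v_1\wedge\dots\wedge v_j\wedge Uw
\]
has rank $r-j\ge2$ modulo every large prime. By Step~1, independence extends to
$v_{j+1}$ except with probability $\bigO(n^2Lb/Y)$.

Once $r-1$ columns are independent, the form
$\lambda(w)=\det(v_1,\dots,v_{r-1},Uw)$ is non-zero modulo every large prime. Apply
Step~1 to $(w,w')\mapsto(\lambda(w),\lambda(w'))$. Except with total probability
$\bigO(n^3Lb/Y)$, no large prime divides both minors of $UM$ on the columns $I_1$
and $I_2$.

Start with the rows $I_i$ of $D_L$ as $U$, where $i\in\{1,2\}$, and apply this to
$M_L,\dots,M_1$ in turn. Multiplication by the next $D_l$ preserves the conclusion,
because its first $r+1$ diagonal entries have no large prime factor. So the rank
hypothesis holds at each stage. In the end, no large prime divides both
$\Delta_{i1}$ and $\Delta_{i2}$. The same argument for the transposed product treats
$\Delta_{1i}$ and $\Delta_{2i}$. Thus, except with probability
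$\bigO(n^3L^2b/Y)=\bigO(1/b)$, no large prime divides both $\Delta_{11}\Delta_{22}$
and $\Delta_{12}\Delta_{21}$.

\medskip\noindent
\emph{Step 3: large primes account for almost all bits.} For rational $z\ne0$, let
$v_\ell(z)$ be its $\ell$-adic valuation and put
\[
 \pi(z)=|z|\prod_{\ell\le Y}\ell^{-v_\ell(z)},
\]
where $\ell$ ranges over primes. The function $\pi$ is multiplicative. For an integer
it is the product of the large prime factors, with multiplicity.

Let $\Delta$ be one of the five minors, let $r'\in\{r-1,r\}$ be its order, and put
$e=r'L$. By the Cauchy--Binet formula,
\[
 \Delta=\sum_{S_1,\dots,S_{L-1}}\ \prod_{l=1}^L
   \det D_l[S_l,S_l]\,\det M_l[S_l,S_{l-1}],
\]
where $S_L$ and $S_0$ are the rows and columns of $\Delta$ and all $S_l$ have $r'$
elements. As a polynomial in the entries of the $M_l$, this is homogeneous of degree
$e$ and affine in each variable. Different summands share no monomial. The summand
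with $S_1=\dots=S_{L-1}=\{1,\dots,r'\}$ contains a monomial $w_1\cdots w_e$ whose
coefficient $P_0$ is non-zero and satisfies $\pi(P_0)=1$.

Fix all other variables, and let $P_h$ be the derivative of $\Delta$ with respect to
$w_{h+1},\dots,w_e$. Then $P_h$ is affine in $w_h$ with slope $P_{h-1}$. So, as long
as $P_{h-1}\ne0$,
\[
 P_h=P_{h-1}\cdot(w_h-\xi_h),
\]
where $\xi_h\in\Q$ depends only on $w_1,\dots,w_{h-1}$. Also $P_e=\Delta$.

Reveal the $w_h$ in order. Call $w_h$ \emph{exceptional} if $|w_h-\xi_h|<1$, or if
$\ell^{v_\ell(w_h-\xi_h)}>2^{b+1}$ for some prime $\ell\le Y$. The first condition
excludes at most two values, and the second at most one per prime. An exceptional
value therefore occurs with probability at most $e(Y+2)2^{-b}=\bigO(2^{-b/2})$, and
we stop if it does. Otherwise $\log\pi(w_h-\xi_h)\ge b-X_h$, where
\[
 X_h=\max\bigl(0,\ b-\log|w_h-\xi_h|\bigr)
   +\sum_{\ell\le Y}\max\bigl(0,v_\ell(w_h-\xi_h)\bigr)\log\ell .
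\]
Set $X_h=0$ from the first exceptional value on.

For each integer $j\ge1$, at most two values of $w_h$ satisfy
$j\le|w_h-\xi_h|<j+1$. So the first term contributes at most
$2^{-b}\sum_{j\le2^b}\log(2^b/j)<2$ to the expectation of $X_h$. For
$1<\ell^u\le2^{b+1}$, the condition $v_\ell(w_h-\xi_h)\ge u$ confines $w_h$ to at most
one class modulo $\ell^u$, which has probability at most $2\ell^{-u}$. So the second
term contributes at most
\[
 \sum_{\ell\le Y}\frac{2\log\ell}{\ell-1}=\bigO(\log Y)
\]
by Mertens' estimate. Markov's inequality now gives $\sum_hX_h\le\zeta eb$, except
with probability $\bigO((\log Y)/(\zeta b))$. If this holds and no value is
exceptional, then $\Delta\ne0$ and $\pi(\Delta)\ge2^{(1-\zeta)r'Lb}$.

\medskip
For large $C$, the failure probabilities of Step~2 and of the five instances of
Step~3 sum to at most $\zeta$. Outside these events, the numerator of
\eqref{eq:minors} in lowest terms is divisible by
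$\pi(\Delta_{11})\pi(\Delta_{22})\ge2^{2(1-\zeta)rLb}$. \qed

\end{document}
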